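# Model Checking Branching Properties on Unbounded Petri Nets with Transits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petri nets with transits separate the control of a concurrent system from its data flow. The logic Flow-CTL\* describes the control in linear time and the data flow in branching time. Its model checking procedure needs a safe net, that is, a finite-state control. We remove this restriction. Model checking is decidable and Ackermann-complete for all Petri nets with transits, provided that the linear-time part of the formula mentions only transitions and safe places. The usual maximality assumptions can be added for all places. The data flow part can be any formula of CTL\*, and even any monadic second-order property of the flow trees. We also determine the effect of weak fairness on unbounded places. Model checking stays decidable if the data flow part is in CTL. For CTL\*, a single weak fairness assumption makes it undecidable.

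## 1 Introduction

*Petri nets with transits* [8] describe a system on two levels. Tokens model the *control*. A transit relation says how *data* passes from the tokens that a transition consumes to those it produces. Data can be created, split, and merged, so each run contains possibly infinitely many *flow trees*. Finkbeiner, Gieseking, Hecking-Harbusch, and Olderog introduced *Flow-CTL\** [9], which selects runs with LTL and constrains their flow trees with CTL\*. They proved that model checking is decidable for *safe* nets and applied this to physical access control.

Safety forces a choice on the modeler. People who are modeled as data are unlimited in number, but they cannot be counted or wait for each other. People who are modeled as tokens can interact, as in access nets [10], but their number has to be fixed. The same choice arises for threads, requests, and messages. To have both, one needs unbounded nets.

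On unbounded nets, even very weak branching-time logics on the reachability graph are undecidable [5,6]. Flow-CTL\* branches inside a run, so these results do not apply to it. Neither does the procedure of [9]. It stores all pending obligations of a tree automaton in a finite state, whereas an unbounded net spreads them over arbitrarily many tokens.

We show that branching properties of the data flow can be model checked on *every* Petri net with transits. This holds for *Flow-MSO*, which allows all monadic second-order (MSO) properties of flow trees. The only restriction concerns the LTL part. We call a formula *admissible* if this part mentions only transitions and safe places. Some such restriction is necessary, because LTL over arbitrary places is undecidable on its own [5,6]. Both maximality assumptions of [9] can be made admissible. We also settle the case of weak fairness. For arbitrary nets and admissible formulas, the results are as follows.

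| Assumption on the runs | Flow-CTL | Flow-CTL\* and Flow-MSO |
|---|---|---|
| none, or maximality | Ackermann-complete (Thm. 1) | Ackermann-complete (Thm. 1) |
| weak fairness | decidable (Thm. 2) | undecidable (Thm. 3) |
| strong fairness | undecidable [2] | undecidable [2] |

The main proof has four steps. First, tokens are made to carry the obligations of a tree automaton. Second, we rank the obligations by ordinals and fold a counterexample into a loop. This gives no bound on the number of ranks in the loop. Third, we describe all loops at once as closed walks in an infinite graph. Fourth, we turn the existence of such a walk into an infinite linear program, whose infeasibility always has a finite certificate.

Section 2 gives an example. Sections 3 and 4 define the nets and the logic, and Sect. 5 discusses specifications. Section 6 presents the decision procedure, and Sect. 7 treats weak fairness. Related work and conclusions follow in Sects. 8 and 9. All proofs are in the appendix.

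## 2 Motivating Example

Consider a building in which a guest may visit the lab only together with a staff member, and only during the day. Each staff member arrives with a new door code. Two people who visit the lab together learn each other's codes. The following net models this. Initially, there is one token on *day*.

| Transition | Consumes | Produces | Transits |
|---|---|---|---|
| *enterS* | day | day, staff | new flow in staff |
| *enterG* | day | day, guest | none |
| *escort* | day, staff, guest | day, lab | staff → lab, guest → lab |
| *return* | lab | staff, guest | lab → staff, lab → guest |
| *leaveS* | staff | out | staff → out |
| *leaveG* | guest | out | guest → out |
| *evening* | day | night | none |

The places *day* and *night* are safe, and the others are unbounded. The escort rule is expressible because people are tokens. A flow tree records how one code spreads.

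The formula $\Diamond\mathit{evening}\to\mathbb A\,\mathsf{AF}\,\mathit{out}$ says that, if the policy update happens, every copy of every code leaves the building. It holds on all concurrency-maximal runs. The formula $\mathbb A\,\mathsf{EGF}\,\mathit{lab}$ says that every code returns to the lab infinitely often along some chain of holders. To refute it, one has to show that *all* paths of some flow tree visit the lab only finitely often. Obligations of this form, on trees of unbounded width, are the main difficulty.

## 3 Petri Nets with Transits

We use the model of [8,9] without the safety requirement. A *Petri net* $(P,T,F,\mathit{In})$ has finite sets of places and transitions, a flow relation $F\subseteq(P\times T)\cup(T\times P)$, and an initial marking $\mathit{In}\in\mathbb N^P$. We write $\mathit{pre}$ and $\mathit{post}$ for presets and postsets, and assume $\mathit{pre}(t)\neq\emptyset$ for $t\in T$. The change of the marking caused by $t$ is $\mathit{eff}(t)\in\mathbb Z^P$. A place is *safe* if no reachable marking puts two tokens on it.

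A *Petri net with transits* $\mathcal N$ also has, for each $t$, a relation $\Upsilon(t)\subseteq(\mathit{pre}(t)\cup\{\rhd\})\times\mathit{post}(t)$. The symbol $\rhd$ starts a new flow.

An *execution* is a finite or infinite sequence $\zeta=C_0[t_0\rangle C_1[t_1\rangle\cdots$, where each $C_i$ is a finite set of *tokens* and each token $c$ lies on a fixed place $\rho(c)$. The set $C_0$ has $\mathit{In}(p)$ tokens on $p$. Step $i$ obtains $C_{i+1}$ from $C_i$ by *consuming* one token on each place of $\mathit{pre}(t_i)$ and *producing* one fresh token on each place of $\mathit{post}(t_i)$. Tokens and steps are the places and transitions of a causal net. In the terms of [9], an execution is thus a run together with a covering firing sequence.

A token $c'$ produced by step $i$ has the *label* $(t_i,\rho(c'))$. It is a *root* if $(\rhd,\rho(c'))\in\Upsilon(t_i)$. It is a *child* of each token $c$ that step $i$ consumes and that satisfies $(\rho(c),\rho(c'))\in\Upsilon(t_i)$. Children are ordered by a fixed order on $P$. The *tree of* a produced token is the unraveling of the child relation from that token. The *flow trees* of $\zeta$ are the trees of its roots.

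## 4 Flow-MSO for Petri Nets with Transits

### 4.1 LTL on Executions

LTL formulas use the atomic propositions $P\cup T$. At position $i$ of an execution, the places marked in $C_i$ hold, and for $i>0$ so does $t_{i-1}$. After the end of a finite execution, the places of its last marking hold forever and no transition holds.

### 4.2 MSO and CTL\* on Flow Trees

MSO sentences quantify over nodes and sets of nodes of a flow tree. They can test labels and the relations "is the $k$-th child of". CTL\* formulas are evaluated at the root, with the two components of a label as atomic propositions. As in [9], a leaf labeled $(t,p)$ is continued by an infinite path on which only $p$ holds. Every CTL\* formula translates into MSO in the standard way.

### 4.3 Flow-MSO

The formulas of *Flow-MSO* are
$$\Psi::=\psi\mid\mathit{rest}(p)\mid\mathbb A\,\varphi\mid\neg\Psi\mid\Psi\wedge\Psi,$$
where $\psi$ is an LTL formula, $p$ is a place, and $\varphi$ is an MSO sentence. An execution satisfies $\mathit{rest}(p)$ if some token on $p$ is never consumed. It satisfies the *flow formula* $\mathbb A\,\varphi$ if all its flow trees satisfy $\varphi$. We write $\mathcal N\models\Psi$ if all executions satisfy $\Psi$.

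*Flow-CTL\** and *Flow-CTL* restrict $\varphi$ to CTL\* and CTL. They contain the logics of the same names in [9], which have no $\mathit{rest}(p)$ and no negated flow formulas.

A formula is *admissible* for $\mathcal N$ if all places in its LTL subformulas $\psi$ are safe. Flow formulas and $\mathit{rest}(p)$ may mention any place. For a safe net, every formula is admissible.

## 5 Example Specifications

### 5.1 Flow Formulas

**Access control.** All patterns of [9] are available, such as persistent permission $\mathbb A\,\mathsf{AG\,EF}\,p$ and prohibition $\mathbb A\,\mathsf{AG}\,\neg p$. Since the logic is closed under negation, they can also serve as assumptions.

**Causality.** If $\Upsilon(t)\supseteq\mathit{pre}(t)\times\mathit{post}(t)$ for all $t$, a flow tree is the unraveled causal future of a token. Flow-MSO then speaks about ordinary Petri nets. It expresses, for example, that every request has only finitely many causal consequences, and that an acknowledgment is among them.

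### 5.2 Run Formulas

Let $\mathit{en}(t)=\bigwedge_{p\in\mathit{pre}(t)}p$, and let $\mathit{touch}(t)$ be the disjunction of all transitions that share an input place with $t$, including $t$. The following assumptions are those of [9].

**Maximality.** *Interleaving-maximality* is $\Box(\bigvee_t\mathit{en}(t)\to\bigvee_t\bigcirc t)$. *Concurrency-maximality* is $\bigwedge_t(\Diamond\Box\,\mathit{en}(t)\to\Box\Diamond\,\mathit{touch}(t))$.

**Lemma 1 (Maximality).** *On every net, both maximality assumptions are equivalent to admissible formulas.*

**Fairness.** *Weak fairness* for $t$ is $\mathit{WF}(t)=\Diamond\Box\,\mathit{en}(t)\to\Box\Diamond t$. *Strong fairness* has the premise $\Box\Diamond\,\mathit{en}(t)$ instead. Both are admissible if the places in $\mathit{pre}(t)$ are safe. The assumption $\neg\mathit{rest}(p)$, that every individual token on $p$ eventually moves, is always admissible.

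## 6 Model Checking Flow-MSO on Petri Nets with Transits

Given $\mathcal N$ and an admissible $\Psi$, we search for a violating execution in four steps:

1. We replace $\mathcal N$ and $\Psi$ by *thread nets*, which have a well-foundedness condition instead of a formula.
2. We reduce their infinite executions to *loops* with ranked tokens.
3. We describe loops as closed walks of weight zero in an infinite graph.
4. We decide whether such a walk exists.

### 6.1 Automaton Construction for Flow Formulas

A *thread net* is a Petri net with a set of *accepting* transitions and the following data. Each place has its own finite set of *slots*. Each transition $t$ has a set of *edges* from slots of $\mathit{pre}(t)$ to slots of $\mathit{post}(t)$. Some edges are *strict*.

A *cell* of an execution is a pair $(c,s)$ of a token and a slot of its place. There is an edge from $(c,s)$ to $(c',s')$ if some step consumes $c$, produces $c'$, and its transition has the edge $(s,s')$. A *thread* is a path of cells. An execution is *well-founded* if no thread has infinitely many strict edges. It is *successful* if it is well-founded, fires accepting transitions infinitely often, and consumes every token.

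Slots will hold the states of a parity tree automaton. One token can stand for many nodes of many flow trees. By positional determinacy, the automaton can treat all these nodes alike whenever it visits them in the same state. Hence a finite annotation per token suffices.

**Lemma 2 (Thread Nets).** *From $\mathcal N$ and an admissible $\Psi$, one can compute in primitive recursive time finitely many thread nets such that $\mathcal N\not\models\Psi$ iff one of them has a successful execution.*

We fix one such thread net $(P,T,F,\mathit{In})$ until Theorem 1.

### 6.2 From Executions to Loops

A *type* is a place together with a *rank* in $\mathbb Q$ for each of its slots. A *ranked transition* $\tau$ is a transition with a type for each input place and a type for each output place. Ranks must not increase along its edges and must decrease along its strict edges. Ranked transitions fire on *ranked markings*, which are finite multisets of types.

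For a finite sequence $\sigma$ of ranked transitions, we use the following notation.

- $\mathit{in}(\sigma)$ is the set of its input types, and $\mathit{pre}(\sigma)$ is the set of their places.
- $\mathit{eff}(\sigma)$ is its effect, an integer combination of types.
- $m_\sigma$ is the least ranked marking from which $\sigma$ can fire. It has only types in $\mathit{in}(\sigma)$.
- $\mathit{need}(\sigma)\in\mathbb N^P$ is $m_\sigma$ with the ranks erased.

We call $\sigma$ a *loop* if it contains an accepting transition, $\mathit{eff}(\sigma)\ge0$, and $\mathit{eff}(\sigma)$ is positive only on types in $\mathit{in}(\sigma)$. In particular, every output type of a loop is also one of its input types.

**Lemma 3 (Loops).** *A successful execution exists iff there are a loop $\sigma$ and a reachable marking $M\ge\mathit{need}(\sigma)$ that is zero outside $\mathit{pre}(\sigma)$.*

### 6.3 From Loops to Closed Walks

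We try all candidates $T'\subseteq T$ for the set of transitions of the loop. Such a set contains an accepting transition and satisfies $\mathit{post}(T')\subseteq\mathit{pre}(T')$. Let $R$ be the set of reachable markings that are zero outside $\mathit{pre}(T')$, and let ${\downarrow}R$ be its downward closure. A *limit* is a vector $I\in(\mathbb N\cup\{\omega\})^P$ such that all markings below $I$ belong to ${\downarrow}R$. Let $\mathcal I$ be the set of maximal limits.

**Lemma 4 (Limits).** *The set $\mathcal I$ is finite and computable in Ackermannian time. Every limit lies below an element of $\mathcal I$.*

We define a graph $\mathcal G$ whose edges are weighted by integer combinations of types. A *main node* $(I,m)$ consists of some $I\in\mathcal I$ and a ranked marking $m$. This marking has exactly $I(p)$ tokens on each place $p$ with finite $I(p)$, and none on the $\omega$-places of $I$.

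Let $\tau$ be a ranked version of some $t\in T'$. Suppose that $m$ contains the input types of $\tau$ on the finite places, and that $I+\mathit{eff}(t)\in\mathcal I$. Split $\mathit{eff}(\tau)=e_{\rm fin}+e_\omega$ according to the finite places and the $\omega$-places. Then $\mathcal G$ has the node $(I,m,\tau)$ and these edges:

- an edge from $(I,m)$ to $(I,m,\tau)$ of weight $e_\omega$, *labeled* $t$;
- a self-loop on $(I,m,\tau)$ of weight $-x$, for each input type $x$ of $\tau$ on an $\omega$-place;
- an edge from $(I,m,\tau)$ to $(I+\mathit{eff}(t),\,m+e_{\rm fin})$ of weight $0$.

A *witness* is a closed walk of total weight zero in which every $t\in T'$ occurs as a label.

**Lemma 5 (Closed Walks).** *The graph $\mathcal G$ has a witness iff some loop $\sigma$ uses exactly the transitions $T'$ and satisfies $\mathit{need}(\sigma)\in{\downarrow}R$.*

### 6.4 From Closed Walks to Linear Dependencies

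For finite $S\subseteq\mathbb Q$, let $G_S$ be the group of increasing bijections of $\mathbb Q$ that fix each element of $S$. It acts on types, nodes, and vectors by renaming ranks; coefficients stay unchanged. We write $\mathit{ranks}(a)$ for the finite set of ranks in an object $a$. Invariant sets with finitely many orbits are represented by one member of each orbit.

The graph $\mathcal G$ is $G_\emptyset$-invariant and has finitely many orbits of nodes and edges. It therefore suffices to look for witnesses through one main node $v_0$ from each orbit. Put $S=\mathit{ranks}(v_0)$.

Balancing the edges at every node does not make them connected. We enforce connectedness by a clock that can be reset only at $v_0$. Clock values are rationals and are renamed like ranks. Let $X$ consist of all types and all pairs $\langle v,r\rangle$ of a node and a clock value. Write $\mathbb Z[X]$ and $\mathbb Q[X]$ for the finite linear combinations over $X$. Let $\mathcal A\subseteq\mathbb Z[X]$ contain, for all $r<r'$,

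- the vector $w-\langle u,r\rangle+\langle v,r'\rangle$ for each edge from $u$ to $v$ of weight $w$, and
- the *reset* $\langle v_0,r\rangle-\langle v_0,r'\rangle$.

A *dependency* is a finite multiset of elements of $\mathcal A$ with sum zero.

**Lemma 6 (Dependencies).** *There is a witness through $v_0$ iff, for each $t\in T'$, some vector of a $t$-labeled edge occurs in a dependency.*

Ranks cannot simply be ignored here. Take coordinates $x_r$ for $r\in\mathbb Q$, all vectors $x_r$, and all vectors $x_r-x_{r_1}-x_{r_2}$ with $r_1,r_2<r$. Without ranks, the two kinds of vectors cancel. With ranks they do not, because the largest rank in use has a positive coefficient.

The next lemma shows that this kind of argument is complete: choose a maximal vector, fix its ranks, and count. For $a\in\mathcal A$, let $K_a=G_{S\cup\mathit{ranks}(a)}$. Let $\pi_a:\mathbb Q[X]\to\mathbb Q^{X/K_a}$ sum the coefficients within each $K_a$-orbit. By $\mathrm{cone}(B)$ we denote the finite nonnegative rational combinations of elements of $B$.

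**Lemma 7 (Deciding Dependencies).** *Let $X$ and $\mathcal A\subseteq\mathbb Z[X]$ be $G_S$-invariant with finitely many orbits. A vector $a_0\in\mathcal A$ occurs in no dependency iff there is a $G_S$-invariant total preorder $\preceq$ on $\mathcal A$ such that*
$$-\pi_a(a)\notin\mathrm{cone}\{\pi_a(b)\mid b\preceq a\}\qquad\text{for all }a\succeq a_0.\tag{1}$$
*This can be decided in elementary time.*

Together, the lemmas give the main result.

**Theorem 1.** *Model checking arbitrary Petri nets with transits against admissible Flow-MSO formulas is decidable and Ackermann-complete. Hardness holds for the fixed Flow-CTL formula $\mathbb A\,\mathsf{EG}\,\neg\mathit{done}$. If the formula fails, one can compute a finite description of a violating execution whose sequence of transitions is finite or ultimately periodic.*

Applied to $\neg\Psi$, the procedure computes a schedule that satisfies the admissible formula $\Psi$ whenever there is one.

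## 7 Model Checking under Weak Fairness

Weak fairness can require an unbounded place to be empty infinitely often. Lemma 3 does not preserve this, because a loop may accumulate tokens. For CTL, however, all edges of the thread nets are strict. Two colors can then replace the ranks, and a theorem of Jančar [17] applies.

**Theorem 2.** *Given a Petri net with transits $\mathcal N$, a set $W$ of transitions, and an admissible Flow-CTL formula $\Psi$, it is decidable whether $\mathcal N\models\bigwedge_{t\in W}\mathit{WF}(t)\to\Psi$.*

For CTL\*, ranks can act as names, from which one can build linked stacks. Ranks may drop and corrupt the stacks, but we can arrange that this happens only finitely often. Weak fairness then provides a later moment at which the stacks are empty, and from there on the simulation is exact.

**Theorem 3.** *Given a Petri net with transits $\mathcal N$, one transition $w$, and an admissible Flow-CTL\* formula $\Psi$, it is undecidable whether $\mathcal N\models\mathit{WF}(w)\to\Psi$. This holds already for $\Psi=\psi\to\mathbb A\,\varphi$, where $\psi$ mentions only transitions and $\varphi$ has one path quantifier.*

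## 8 Related Work

The closest work is [9], which gives a triple-exponential procedure for Flow-CTL\* on safe nets. The procedure for Flow-LTL [8] also assumes safety. For unbounded nets, Esparza [5] showed that linear-time properties of transition sequences are decidable. The existence of an infinite weakly fair firing sequence is decidable [17], and that of a strongly fair one is not [2]. These results concern firing sequences and do not follow individual tokens.

Individual histories are considered for systems with many processes [12], for asynchronous programs [11], and for data automata on infinite words [1]. The last work also reduces an infinite behavior to a repeatable segment with a fair scheduling of individuals. In these models, the history of an individual is a word. Flows split and merge, which leads to conditions on all paths of a graph of unbounded width.

Our ranks are progress measures [18], and our edges are the size-change graphs of [20]. The coloring for Theorem 2 adapts the breakpoint construction [24]. Waiting for the last loss, as we do for Theorem 3, is an idea from lossy counter machines [23].

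Lemma 7 is a statement about orbit-finite linear algebra. Nonnegative solutions have been studied for one ordered value per coordinate [16] and for tuples of unordered values [13]. Tuples of ordered values without sign constraints are treated in [14]. The use of Pestov's theorem to make solutions of infinite constraint systems invariant comes from [19]. Testing integer combinations by invariant characters, as we do at the end of that proof, follows an idea of Evans [7].

## 9 Conclusion

Branching properties of the data flow do not need a finite-state control. For admissible formulas, which cover both maximality assumptions, model checking MSO properties of flow trees lies in the same complexity class as Petri net reachability. Weak fairness on unbounded places separates Flow-CTL, which stays decidable, from Flow-CTL\*, which does not. We have not analyzed the complexity of the procedure for Theorem 2. Another open task is to find classes of unbounded nets on which the procedure becomes practical.

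## Appendix

## A Results Used in the Proofs

A *parity tree automaton* has a finite set of states $Q$, priorities $\Omega:Q\to\mathbb N$, and rules $(q,a,q_1\cdots q_d)$ with $d\ge0$. Such a rule applies in state $q$ to a node with label $a$ and $d$ children, and sends $q_k$ to the $k$-th child. A run applies a rule at every node. It accepts if, on every infinite branch, the largest priority seen infinitely often is even. We use Higman's lemma, Kőnig's lemma, and the following results.

**(F1)** On ordered trees of bounded degree, an MSO sentence can be translated into a parity tree automaton in primitive recursive time [26,4]. For a CTL formula, a Büchi automaton suffices, that is, one with priorities $1$ and $2$ [28].

**(F2)** In a parity game with finitely many priorities on any graph, each player has one positional strategy that wins from all of her winning positions [4,29].

**(F3)** Given a labeled vector addition system with states, with an initial and a final configuration, a finite automaton for the subword closure of its language is computable in Ackermannian time [15; 22, Sect. 6].

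**(F4)** Give $G_\emptyset$ the topology of pointwise convergence, with $\mathbb Q$ discrete. Every continuous action of $G_\emptyset$ on a nonempty compact Hausdorff space has a fixed point [25]. The same follows for $G_S\cong G_\emptyset^{|S|+1}$, because the fixed points of one factor form a compact set that the other factors preserve.

**(F5)** Given a Petri net, a set of transitions, and sets of places $Z_1,\dots,Z_k$, it is decidable whether some infinite firing sequence uses the given set of transitions infinitely often and, for each $i$, visits infinitely many markings that are zero on $Z_i$. This is an instance of Jančar's theorem on the $\Box\Diamond$-fragment [17]; see also [6, Sect. 5].

## B Formal Definitions and Proofs for Admissible Formulas

*Proof (Maximality (Lemma 1)).* A place $p$ is eventually empty forever iff it receives finitely many tokens and all its tokens are consumed. So $\Diamond\Box\neg p$ is equivalent to the admissible formula
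$$\mathit{drained}(p)=\neg\mathit{rest}(p)\wedge\Diamond\Box\bigwedge_{t\in\mathit{pre}(p)}\neg t.$$
Let $\mathit{dead}(t)=\bigvee_{p\in\mathit{pre}(t)}\mathit{drained}(p)$. An execution is interleaving-maximal iff it is infinite or ends in a deadlock. This is expressed by $(\Box\Diamond\bigvee_t t)\vee\bigwedge_t\mathit{dead}(t)$.

If $\mathit{touch}(t)$ holds only finitely often, then the number of tokens on each place of $\mathit{pre}(t)$ is eventually nondecreasing. In that case $\Diamond\Box\,\mathit{en}(t)$ fails iff $\mathit{dead}(t)$ holds. Hence concurrency-maximality is equivalent to $\bigwedge_t(\Box\Diamond\,\mathit{touch}(t)\vee\mathit{dead}(t))$. ∎

*Proof (Thread Nets (Lemma 2)).* Write $\neg\Psi$ as a positive Boolean combination $\Theta$ of LTL formulas, literals $\mathit{rest}(p)$ and $\neg\mathit{rest}(p)$, and *flow literals* $\mathbb A\,\varphi$ and $\neg\mathbb A\,\varphi$. By (F1), take an automaton for $\varphi$ for each literal $\ell=\mathbb A\,\varphi$, and one for $\neg\varphi$ for each literal $\ell=\neg\mathbb A\,\varphi$. Let $Q$ be the disjoint union of their states, and let $q_\ell$ be their initial states.

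*Annotations.* An *annotation* of a place $p$ is a triple $(t^-,t^+,\delta)$. Here $t^-\in\mathit{pre}(p)\cup\{\bot\}$ names the producer of a token and $t^+\in\mathit{post}(p)\cup\{\bot\}$ its consumer. The partial function $\delta$ maps states $q$ to rules $(q,(t^-,p),q_1\cdots q_d)$, where $d$ is the number of $\Upsilon(t^+)$-successors of $p$. We put $d=0$ if $t^+=\bot$, and require $\delta$ to be empty if $t^-=\bot$.

An *annotated transition* is a transition $t$ with an annotation for each input place and one for each output place. Inputs have $t^+=t$ and outputs have $t^-=t$. Suppose that an input $p$ has $\delta(q)=(q,a,q_1\cdots q_d)$ and that $p_k$ is its $k$-th $\Upsilon(t)$-successor. Then the function $\delta$ of the output $p_k$ must be defined on $q_k$. We call $(p,q)\to(p_k,q_k)$ a *link*.

A *valid annotation* of an execution annotates each token such that

- $t^-$ and $t^+$ are its actual producer and consumer, or $\bot$ if there is none,
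- each step is an annotated transition, and
- each infinite path of links satisfies the parity condition.

Obtain $\Theta'$ from $\Theta$ by replacing each $\ell=\mathbb A\,\varphi$ with "every root has $q_\ell\in\mathrm{dom}\,\delta$", and each $\ell=\neg\mathbb A\,\varphi$ with "some root has $q_\ell\in\mathrm{dom}\,\delta$". We claim that an execution satisfies $\Theta$ iff it has a valid annotation that satisfies $\Theta'$.

Suppose that a token has $q\in\mathrm{dom}\,\delta$ in a valid annotation. Following the functions $\delta$ gives an accepting run from $q$ on the tree of that token. Since $\Theta$ is positive, $\Theta'$ implies $\Theta$.

For the converse, consider the parity game on pairs $(c,q)$ of a produced token and a state. The first player chooses a rule for $q$ that fits the label of $c$ and its number of children. The second player chooses a child, with the corresponding state. A player who cannot move loses. The first player wins from $(c,q)$ iff the tree of $c$ is accepted from $q$. Take her strategy from (F2). For each token $c$, define $\delta(q)$ to be her choice at $(c,q)$ whenever this position is winning. This annotation is valid, and each flow literal has the same truth value as its replacement. The claim follows.

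*The nets.* We build one thread net for each annotation of the initial tokens with $t^-=\bot$. Pad finite sequences of annotated transitions with infinitely many copies of a letter *idle*. Whether $\Theta'$ holds is an $\omega$-regular property of the padded sequence, for three reasons. The contents of safe places can be tracked in a finite state. The formula $\mathit{rest}(p)$ says that an initial or produced token on $p$ has $t^+=\bot$. Roots and their annotations are visible in the letters. Let $\mathcal B$ be a Büchi automaton for this property that allows only *idle* after *idle*.

The places of the thread net are the states of $\mathcal B$ and the annotated places with $t^+\neq\bot$. Tokens with $t^+=\bot$ are omitted, both initially and as outputs. One control token starts on the initial state of $\mathcal B$. Each move of $\mathcal B$ gives a transition that moves the control token and fires the annotated transition read by that move, if any. It is accepting if it enters an accepting state.

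An annotated place has a slot $(q,j)$ for each $q\in\mathrm{dom}\,\delta$ and each odd $j$ with $\Omega(q)\le j\le\max\Omega$. A link from $q$ to $q'$ gives an edge from $(q,j)$ to $(q',j)$ whenever both slots exist. This edge is strict iff $\Omega(q)=j$.

An infinite path of links meets no omitted token. It violates the parity condition iff, for some odd $j$, a suffix has only priorities at most $j$ and has priority $j$ infinitely often. Such suffixes correspond exactly to threads with infinitely many strict edges. Consuming every token means that all guesses $t^+$ come true.

Hence the successful executions are the valid annotated executions that satisfy $\Theta'$, paired with accepting runs of $\mathcal B$. The execution of $\mathcal N$ is recovered by restoring the omitted tokens and deleting annotations, control tokens, and idle steps. ∎

**Ordinal ranks.** In a well-founded execution, write $u\gg v$ if some finite thread from cell $u$ to cell $v$ contains a strict edge. There is no infinite chain $u_0\gg u_1\gg\cdots$, so
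$$r(u)=\sup\{r(v)+1\mid u\gg v\}$$
defines an ordinal for each cell. For an edge from $u$ to $v$, the relation $v\gg v'$ implies $u\gg v'$. Thus $r(u)\ge r(v)$. If the edge is strict, then $r(u)>r(v)$.

*Proof (Loops (Lemma 3)).* Suppose that $\sigma$ and $M$ exist, and take a finite execution that reaches $M$. Assign types to its last tokens so that they contain $m_\sigma$ and all belong to $\mathit{in}(\sigma)$. The two conditions on $M$ make this possible. Since $\mathit{eff}(\sigma)\ge0$, we can repeat $\sigma$ forever. In each step, we consume an oldest token of each required type.

Every token has a type in $\mathit{in}(\sigma)$, and each repetition consumes a token of that type. Only finitely many tokens are at least as old as a given one, so every token is consumed. After the finite prefix, ranks come from a finite set, never increase along threads, and decrease on strict edges. The execution is therefore successful.

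Conversely, take a successful execution with its ordinal ranks. Each token then has a type with ordinal ranks, and each step is a ranked transition. Compare types of the same place slot by slot. This is a well-quasi-order, because it is a finite union of finite products of well-orders.

Let $B_n$ be the set of types of the tokens consumed in steps $n,n+1,\dots$. It has finitely many minimal elements. So we can choose $n_0<n_1<\cdots$ such that the steps $n_k,\dots,n_{k+1}-1$

- include an accepting transition,
- consume all tokens of $C_{n_k}$, and
- consume a token of each minimal type of $B_{n_k}$.

By Higman's lemma, there are $k<l$ and an injection $h:C_{n_k}\to C_{n_l}$ such that the type of $c$ is at most that of $h(c)$, for all $c$. Consider the steps $n_k,\dots,n_l-1$. Each token of $C_{n_l}$ is produced in this segment and is not consumed in it. We lower the types of these tokens. The token $h(c)$ gets the type of $c$. Any other token of $C_{n_l}$ is consumed later, so its type is in $B_{n_k}$. It gets a minimal type of $B_{n_k}$ below its own.

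Lowering an output type preserves all constraints of a ranked transition. The modified segment $\sigma$ leads from the ranked marking of $C_{n_k}$ to the same ranked marking plus some minimal types of $B_{n_k}$. These types belong to $\mathit{in}(\sigma)$. Replace the finitely many ordinals in $\sigma$ by rationals in the same order. Then $\sigma$ is a loop. The marking $M$ of $C_{n_k}$ satisfies $M\ge\mathit{need}(\sigma)$. It is zero outside $\mathit{pre}(\sigma)$ because the segment consumes all its tokens. ∎

*Proof (Limits (Lemma 4)).* Let $\mathit{pre}(T')=\{p_1,\dots,p_k\}$. Consider a vector addition system with states that first simulates the net silently. It then removes tokens from $p_1,\dots,p_k$ in this order, emitting $p_i$ for each token taken from $p_i$. It accepts when all places are empty. Its language is
$$\{p_1^{M(p_1)}\cdots p_k^{M(p_k)}\mid M\in R\},$$
and the subword closure encodes ${\downarrow}R$. By (F3), we compute an automaton for this closure. Let $n\ge1$ be its number of states.

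In an accepted word, all blocks of length at least $n$ can be pumped independently. This has two consequences. First, replacing all entries $\ge n$ of a limit by $\omega$ gives a limit. Second, a vector in $\{0,\dots,n-1,\omega\}^P$ is a limit iff replacing $\omega$ by $n$ gives an element of ${\downarrow}R$. So $\mathcal I$ consists of the maximal vectors in this finite set that pass the test, and every limit lies below one of them. ∎

*Proof (Closed Walks (Lemma 5)).* Take a witness and start it at a main node $(I,m)$. The $\omega$-places are the same at all its nodes. Let $\sigma$ be its sequence of ranked transitions. On the finite places, $\mathit{eff}(\sigma)$ is zero because the walk is closed. On the $\omega$-places, it is the sum of the types $x$ of the self-loops taken, because the total weight is zero. These types are in $\mathit{in}(\sigma)$, so $\sigma$ is a loop. It can fire from $m$ plus enough tokens on the $\omega$-places. Hence $\mathit{need}(\sigma)\le I$, and $\mathit{need}(\sigma)\in{\downarrow}R$.

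For the converse, note that $R$ is closed under firing transitions of $T'$. By monotonicity, so is the set of limits. Let $\sigma$ be a loop as in the lemma, with underlying transitions $t_1\cdots t_n$. Choose $I\in\mathcal I$ above $\mathit{need}(\sigma)$. Firing $t_1\cdots t_n$ from $I$ gives limits $I=I_0,I_1,\dots,I_n$ with $I_n\ge I$. Maximality gives $I_n=I$. Each $I_k$ is maximal too, since firing $t_{k+1}\cdots t_n$ from a larger limit would give a limit larger than $I$.

The vector $\mathit{eff}(\sigma)$ is nonnegative, and its coefficients on each finite place of $I$ sum to zero. So it vanishes on these places. Restrict $m_\sigma$ to the finite places and add arbitrary types to obtain a main node $(I,m)$. Following $\sigma$ from there gives a closed walk of weight $\mathit{eff}(\sigma)$. Each type with a positive coefficient lies on an $\omega$-place and belongs to $\mathit{in}(\sigma)$. It can therefore be canceled by self-loops at a node of the walk. ∎

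*Proof (Dependencies (Lemma 6)).* Let $e_1\cdots e_n$ be a witness that starts at $v_0$. Take the vector of $e_i$ with the clock values $i-1$ and $i$, and add the reset from $n$ to $0$. These vectors form a dependency.

Conversely, add up one suitable dependency for each $t\in T'$. Each vector in the result describes an arc between two pairs $\langle v,r\rangle$. Since the sum is zero, each pair has as many incoming as outgoing arcs. So the arcs decompose into cycles. The clock increases on all arcs except resets, so every cycle contains a reset. Deleting resets and clock values leaves closed walks through $v_0$. Their concatenation has weight zero and contains every label. ∎

*Proof (Deciding Dependencies (Lemma 7)).* Suppose that $\preceq$ satisfies (1) and that $a_0$ occurs in a dependency. Let $a$ be a $\preceq$-maximal member of this dependency. Then $a\succeq a_0$, and $-a$ is a sum of vectors $b\preceq a$. Applying $\pi_a$ contradicts (1).

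Now suppose that $a_0$ occurs in no dependency. Put $V=\mathbb Q[X]$ and $L=\mathrm{cone}(\mathcal A)\cap-\mathrm{cone}(\mathcal A)$. Clearing denominators shows that $a_0\notin L$.

*An invariant order.* Let $\mathcal H$ be the set of convex cones $H\subseteq V$ with
$$\mathcal A\subseteq H,\qquad H\cap-H=L,\qquad H\cup-H=V.$$
By Zorn's lemma, there is a maximal cone $H$ with the first two properties. Suppose that $v,-v\notin H$. An equation $h+\lambda v=-(h'+\lambda'v)$ with $h,h'\in H$ and $\lambda,\lambda'\ge0$ forces $\lambda=\lambda'=0$, since otherwise $-v\in H$. So the larger cone $H+\mathbb Q_{\ge0}v$ also has the first two properties, a contradiction. Hence $\mathcal H\neq\emptyset$.

The set $\mathcal H$ is defined by conditions that each involve finitely many vectors. It is thus closed in the compact space $2^V$. It is $G_S$-invariant, and the action is continuous because each vector has an open stabilizer. By (F4), some $H\in\mathcal H$ is $G_S$-invariant.

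Write $u\le v$ for $v-u\in H$. For $a,b\in\mathcal A$, define $b\preceq a$ iff $b\le na$ for some integer $n\ge1$. This is a $G_S$-invariant total preorder.

*An invariant functional.* Fix $a\succeq a_0$. Then $a\notin L$, since otherwise $0\le a_0\le na\le0$ and $a_0\in L$. Let $V_a$ be the subspace of all $v$ with $-na\le v\le na$ for some $n$. For $v\in V_a$, let
$$f(v)=\sup\{\lambda\in\mathbb Q\mid\lambda a\le v\}\in\mathbb R.$$
As $\le$ is total, $f(v)$ is the unique real number such that $\lambda a\le v\le\lambda'a$ for all rationals $\lambda<f(v)<\lambda'$. It follows that $f$ is additive, and hence $\mathbb Q$-linear. We have $f(a)=1$. Every $b\preceq a$ lies in $V_a$ and has $f(b)\ge0$. The group $K_a$ fixes $a$ and preserves $H$, so it preserves $V_a$ and $f$.

*Condition (1).* Suppose that (1) fails for $a$. Then there is an integer vector
$$u=na+\sum_{b\preceq a}n_b\,b,\qquad n\ge1,\quad n_b\in\mathbb N,$$
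with finitely many nonzero $n_b$ and with $\pi_a(u)=0$. For all $g\in K_a$, we have $f(gu)=f(u)\ge1$.

View each $\chi\in(\mathbb R/\mathbb Z)^X$ as an additive map on $\mathbb Z[X]$. Consider the set of all $\chi$ with $\chi(gu)=\frac12$ for all $g\in K_a$. It is compact, and $K_a$ acts on it continuously. It is also nonempty: extend $f/(2f(u))$ to a $\mathbb Q$-linear map $V\to\mathbb R$ and reduce modulo $1$. By (F4), the set contains a fixed point $\chi$. This $\chi$ is constant on each $K_a$-orbit of $X$. The integer coefficients of $u$ sum to zero on each such orbit, so $\chi(u)=0$. This contradicts $\chi(u)=\frac12$.

*The algorithm.* An invariant preorder is a union of some of the finitely many $G_S$-orbits of $\mathcal A\times\mathcal A$. We try all unions, and check totality and transitivity on the orbits of pairs and triples. By invariance, it suffices to test (1) for one $a$ from each $K_{a_0}$-orbit. Both $\pi_a(b)$ and the truth of $b\preceq a$ depend only on the $K_a$-orbit of $b$. So each test is a finite linear program. All these orbits are listed by enumerating the relative orders of the ranks involved. The running time is elementary. ∎

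*Proof (Theorem 1).* Compute the thread nets of Lemma 2. For each net and each candidate $T'$, compute $\mathcal I$ by Lemma 4, and from it the orbits of $\mathcal G$. For each orbit of main nodes, decide the condition of Lemma 6 by applying Lemma 7 to one vector from each orbit of $\mathcal A$. By Lemmas 2, 3, and 5, a witness is found iff $\mathcal N\not\models\Psi$.

The first step is primitive recursive, the computation of $\mathcal I$ is Ackermannian, and the rest is elementary in the size of its result. So the problem is in the class Ackermann [27]. If a witness exists, enumeration finds a loop $\sigma$ and a firing sequence to a marking $M$ as in Lemma 3. The first part of the proof of that lemma turns them into the claimed execution.

For hardness, we reduce from the reachability of the empty marking, which is Ackermann-hard [3,21]. By standard reductions, we may assume that arcs have weight one and the initial marking $\mathit{In}$ is a set. Add places $i_0$, $i_1$, *run*, and *done*, and mark only $i_0$ initially. Add *run* to the preset and the postset of each old transition. Add three transitions: one from $i_0$ to $i_1$, one from $i_1$ to $\mathit{In}\cup\{\mathit{run}\}$, and one from *run* to *done*. The first has the transit $(\rhd,i_1)$. Every other transition has $\Upsilon(t)=\mathit{pre}(t)\times\mathit{post}(t)$.

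A nonempty execution has exactly one flow tree. All produced tokens occur in it, and its leaves are the unconsumed ones. No transition can fire once *done* is marked. So all paths of the tree reach *done* iff the execution ends with the token on *done* and no other token. Hence $\mathbb A\,\mathsf{EG}\,\neg\mathit{done}$ fails iff the given net can reach the empty marking. ∎

## C Proofs for Weak Fairness

*Proof (Theorem 2).* The formula $\mathit{WF}(t)$ is equivalent to $\Box\Diamond t\vee\bigvee_{p\in\mathit{pre}(t)}\Box\Diamond\neg p$. We try all ways of choosing one disjunct for each $t\in W$. We conjoin each chosen $\Box\Diamond t$ to $\neg\Psi$. For each chosen $\Box\Diamond\neg p$, we conjoin its consequence $\neg\mathit{rest}(p)$. Then we apply the construction of Lemma 2 with the result as $\Theta$.

In a successful execution, no token on a chosen place $p$ is omitted. So $\Box\Diamond\neg p$ says that the annotated copies of $p$ are infinitely often all empty. By (F1), the automata need only the priorities $1$ and $2$. All slots then have the form $(q,1)$ with $\Omega(q)=1$, and all edges are strict. Thus an execution is well-founded iff it has no infinite thread.

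Give each place one more slot without edges, so that every token has a cell. A *coloring* of an execution assigns a nonempty subset of $\{0,1\}$ to each cell. Initial cells get $\{0\}$, and the target of an edge must have all colors of its source. We claim that the following are equivalent for an infinite execution:

(a) It consumes every token and has no infinite thread.

(b) It has a coloring in which each color is absent from infinitely many $C_n$.

An infinite thread or an unconsumed token keeps some color present forever. So (b) implies (a).

Assume (a). We count each cell among its own ancestors and descendants. By Kőnig's lemma, each cell has finitely many descendants, and their tokens are eventually consumed. Choose $0=n_0<n_1<\cdots$ such that no cell of $C_0\cup\dots\cup C_{n_k}$ has a descendant in $C_{n_{k+1}}$. The *period* of a cell is the least $k$ for which it occurs in $C_0\cup\dots\cup C_{n_k}$. Color each cell with the parities of the periods of its ancestors. This is a coloring. All ancestors of a cell of $C_{n_{k+1}}$ have period $k+1$, so the color $k\bmod2$ is absent there. This proves (b).

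Colored executions are the executions of an ordinary Petri net, whose places are the old places together with colors for their slots. In this net, accepting transitions must fire infinitely often. Condition (b) and the chosen formulas $\Box\Diamond\neg p$ each require a set of places to be empty infinitely often. This is decidable by (F5). ∎

*Proof (Theorem 3).* We reduce from the halting problem for deterministic two-counter machines. We may assume that the machine $\mathcal M$ starts with both counters zero and that both are zero if it halts. We first build a thread net and then encode it with transits.

*The thread net.* The *control places* are *setup*, *ready*, and one place for each location of $\mathcal M$. Initially, only *setup* is marked. It has no slots, and the other control places have the slots $\mathit{bot},\mathit{top}_1,\mathit{top}_2$. The place *pool* has the slots $x,y$. The places $\mathit{stack}_1$ and $\mathit{stack}_2$ have the slots $\mathit{key},\mathit{prev}$. A last place $z$ has no slots.

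Two transitions have no edges: *make* keeps the token on *setup* and adds one to *pool*, and *go* moves the token from *setup* to *ready*. The remaining transitions are listed below. There is one increment, decrement, or zero test for each such move of $\mathcal M$ from location $\ell$ to $\ell'$.

| Transition | Consumes | Produces | Guards | Assignment |
|---|---|---|---|---|
| *begin* | *ready* | $\ell_{\rm init},z$ | $\mathit{top}_1=\mathit{bot}$, $\mathit{top}_2=\mathit{bot}$ | |
| increment $i$ | $\ell,\mathit{pool}$ | $\ell',\mathit{stack}_i,z$ | $x=y$, $x>\mathit{top}_i$ | $(\mathit{key},\mathit{prev},\mathit{top}_i):=(x,\mathit{top}_i,y)$ |
| decrement $i$ | $\ell,\mathit{stack}_i,z$ | $\ell',\mathit{pool}$ | $\mathit{key}=\mathit{top}_i$ | $(x,y,\mathit{top}_i):=(\mathit{key},\mathit{top}_i,\mathit{prev})$ |
| zero test $i$ | $\ell$ | $\ell'$ | $\mathit{top}_i=\mathit{bot}$ | |
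| *end* | $\ell_{\rm halt},z$ | *ready* | | |

Control slots that are not assigned keep their values. Each row thus defines a bijection $\kappa$ from input slots to output slots. The transition has the following edges:

- a non-strict edge $(s,\kappa(s))$ for each input slot $s$;
- a strict edge $(s,\kappa(s'))$ for each guard $s>s'$;
- non-strict edges $(s,\kappa(s'))$ and $(s',\kappa(s))$ for each guard $s=s'$.

If a step preserves ranks along $\kappa$, then its ranks respect all edges iff they satisfy the guards.

*Claim.* The machine $\mathcal M$ halts iff some well-founded execution fires *end* infinitely often and has $z$ empty infinitely often.

Suppose that $\mathcal M$ halts and its counters never exceed $B$. Create two *pool* tokens with ranks $(j,j)$ for each $j\in\{1,\dots,B\}$, fire *go*, and give the control slots rank $0$. Simulate $\mathcal M$ again and again, carrying ranks along $\kappa$. For an increment to the value $j$, use a *pool* token with ranks $(j,j)$. All guards hold, so the execution is well-founded. After each *end*, the pool is restored and $z$ is empty.

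Conversely, take such an execution with its ordinal ranks. After *go*, the edges $(s,\kappa(s))$ partition the cells into finitely many threads. On each of them, the rank drops only finitely often. So from some point on, all steps preserve ranks along $\kappa$, and all guards hold.

Choose a later moment at which $z$ is empty. The place $z$ always has one token for each stack token, and one more while the control is at a location of $\mathcal M$. So both stacks are empty, and the next step is *begin*. From then until the next *end*, the following invariant holds for $i=1,2$. If $\mathit{stack}_i$ has $n$ tokens, then their ranks $(\mathit{key},\mathit{prev})$ are $(r_1,r_0),\dots,(r_n,r_{n-1})$, where
$$\mathit{bot}=r_0<r_1<\dots<r_n=\mathit{top}_i.$$
Indeed, *begin* establishes the invariant, and an increment extends the chain. A decrement must take the only token with key $r_n$, so it shortens the chain. By the invariant, a zero test fires only if $n=0$. The simulation is therefore exact. Since *end* fires again, $\mathcal M$ halts. This proves the claim.

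*The net with transits.* Split each transition $t$ into $t^{\rm in}$ and $t^{\rm out}$. Add a place $[t]$ and an *edge place* $[t,s,s']$ for each edge $(s,s')$ of $t$. The transition $t^{\rm in}$ consumes $\mathit{pre}(t)$ and marks these new places. The transition $t^{\rm out}$ consumes them and marks $\mathit{post}(t)$. Both have transits from every input to every output. The initial token is put on a new place, from which one transition moves it to *setup* and starts a flow there. Finally, add a transition $w$ that only consumes a token from $z$. Call this net $\mathcal N$.

Every transition of the thread net uses the single control token. So in an infinite execution without $w$, each $t^{\rm in}$ is directly followed by $t^{\rm out}$. These executions correspond to the infinite executions of the thread net. Each has one flow tree, in which all produced tokens occur.

For these executions, $\mathit{WF}(w)$ says that $z$ is empty infinitely often. No transition both consumes from and produces on $z$. So if $z$ is empty between $t^{\rm in}$ and $t^{\rm out}$, it is also empty just before or just after these two steps.

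Let $p_{s'}$ be the place of the slot $s'$. Let *strict* be the disjunction of the edge places of strict edges, and let
$$\mathit{cons}=\bigwedge_{[t,s,s']}\Big([t,s,s']\to\mathsf X\,p_{s'}\wedge\mathsf{XX}\bigvee_{[t',s',s'']}[t',s',s'']\Big).$$
The inner disjunction ranges over the edge places whose edge starts in $s'$.

A path that satisfies $\mathsf{FG}\,\mathit{cons}\wedge\mathsf{GF}\,\mathit{strict}$ eventually alternates between edge places and old places. It leaves each token through the slot by which it entered. So it describes a thread with infinitely many strict edges. Conversely, every such thread gives such a path, because its first token occurs in the flow tree. By the claim, $\mathcal M$ halts iff $\mathcal N$ violates
$$\mathit{WF}(w)\to\Big(\big(\Box\neg w\wedge\Box\Diamond\,\mathit{end}^{\rm out}\big)\to\mathbb A\,\mathsf E\big(\mathsf{FG}\,\mathit{cons}\wedge\mathsf{GF}\,\mathit{strict}\big)\Big).$$
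This formula has the required form. ∎
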